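\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[sort,compress]{cite}
\usepackage{mathtools,amssymb,bm}

\newtheorem{problem}{Problem}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\X{\mathcal X}
\newcommand\Y{\mathcal Y}
\newcommand\BLANK{\mathfrak E}
\newcommand\EXP{\mathbb E}
\newcommand\reals{\mathbb R}

\begin{document}

\title{A short proof that threshold strategies are optimal for remote
estimation over a Gilbert-Elliott channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor pays for each packet that it sends to an estimator over a
Gilbert-Elliott channel with feedback. Chakravorty and Mahajan showed that,
for an autoregressive source with symmetric unimodal noise, a threshold
transmitter and a Kalman-like estimator are jointly optimal. We give a short
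and self-contained proof. We fix an arbitrary estimator and show by backward
induction that the integral of the transmitter's cost-to-go over any bounded
set is at least the integral of the Kalman-like cost-to-go over the centered
interval of the same length. The proof needs no belief states, no
coordinator, and no rearrangement of densities. Its only geometric step is to
cut a rectangle along a diagonal. The same cost-to-go also gives their
dynamic program for finite sources.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

In remote estimation, a transmitter decides when to send the state of a
Markov source, and a receiver must estimate that state at every step. Silence
can carry information, so the best estimator depends on the transmitter, and
conversely. It is easy to find a pair of strategies that are best responses
to each other. The difficulty is to show that no other pair does better.

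For symmetric sources this has been done by majorization of the receiver's
beliefs. Hajek, Mitzel, and Yang~\cite{HMY} used that method for paging and
registration, and Lipsa and Martins~\cite{LM} and Nayyar
\emph{et al.}~\cite{NBTV} used it for estimation over lossless channels.
Chakravorty and Mahajan~\cite{CM17} carried it to the Gilbert-Elliott
channel. Their main result~\cite[Theorem~2]{CM17} is that a threshold
transmitter and a Kalman-like estimator are jointly optimal for every even
increasing distortion. Later work on several power levels~\cite{CM18} and on
partly observed channels~\cite{DSB} also goes through beliefs. For quadratic
costs and channels without drops, there are other approaches: Molin and
Hirche~\cite{MH} analyze alternating best responses by a Lyapunov argument,
and Etcibasi, Koksal, and Ekici~\cite{EKE} study symmetric scheduling by
dynamic programming.

The proof in~\cite{CM17} has four stages.
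\begin{enumerate}
  \item The common information approach~\cite{NMT} and a nonlinear filter
    give a dynamic program on probability densities.
  \item Its value function is shown to be monotone under majorization, using
    five lemmas of~\cite{LM} for this and for the choice of estimate. The
    lemma on convolution is a form of Riesz's rearrangement
    inequality~\cite{Riesz}.
  \item A forward induction shows that the optimal beliefs stay symmetric and
    unimodal, which identifies the estimator.
  \item A second dynamic program, on the real line, and a monotonicity
    theorem for Markov decision processes give thresholds that do not depend
    on the belief.
\end{enumerate}
We keep only the dynamic program on the real line, and show directly that its
value is a lower bound for \emph{every} estimator. The comparison uses one
order between cost functions and four elementary properties, all proved
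below. No result from team theory or majorization theory is invoked.

The ingredients have precedents. The best response to a fixed estimator is a
standard device~\cite{HMY,MH,CM17}. Our order is a version of weak
majorization~\cite{HLP}, placed on costs instead of beliefs, so the argument
can be read as dual to that of~\cite{HMY,LM}. Comparing a solution with that
of a symmetrized problem by such an order is familiar for parabolic
equations~\cite{ALT} and for random walks among traps~\cite{DSS}.
Property~\ref{prop:P}(b) is in substance a special case of Riesz's
inequality. We prove it by a continuous version of the symmetric chain
decomposition of de Bruijn, Tengbergen, and Kruyswijk~\cite{BTK};
see~\cite{Kleitman,MWW} for related uses of Sperner theory on sums of
discrete random variables. Our contribution is the direct comparison of
costs-to-go and the short proof that results.

\subsection{The communication system}

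The model is that of~\cite{CM17}. Time runs over $t=0,\dots,T$.

\subsubsection{Source model}
The source $\{X_t\}$ is a time-homogeneous Markov process on $\X$, which is a
finite set or $\reals$. Its transition operator is
$(Pv)(x)=\EXP[v(X_{t+1})\mid X_t=x]$.

\subsubsection{Channel model}
The channel state $S_t\in\{0,1\}$ (\textsc{off} or \textsc{on}) is a Markov
chain with transition matrix $Q$, independent of the source. We take $S_{-1}$
to be fixed and known.\footnote{To allow any law for $S_0$, use that law in
place of the row $(Q_{s0},Q_{s1})$ at $t=0$. Nothing else changes.}

\subsubsection{The transmitter}
The transmitter either stays silent ($U_t=0$) or sends $X_t$ at a cost
$\lambda\ge0$ ($U_t=1$).

\subsubsection{The receiver}
The receiver sees $Y_t\in\Y=\X\cup\{\BLANK_0,\BLANK_1\}$, where
\[
  Y_t=\begin{cases}
    \BLANK_0, & \text{if } S_t=0,\\
    \BLANK_1, & \text{if } S_t=1 \text{ and } U_t=0,\\
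    X_t,      & \text{if } S_t=1 \text{ and } U_t=1.
  \end{cases}
\]
It then chooses $\hat X_t\in\X$ and incurs a distortion
$d(X_t,\hat X_t)\ge0$.

\subsection{Information structure and problem formulation}

The receiver knows the outputs and channel states so far, and the transmitter
learns them one step later. Since $Y_t$ determines $S_t$, it is enough to
record the \emph{history} $H_t=Y_{0:t-1}$. For any $h\in\Y^t$, let $s(h)$ be
the channel state shown by its last symbol, with $s(\emptyset)=S_{-1}$, and
let $hy$ be $h$ followed by $y$. The decisions are
\[
  U_t=f_t(I_t),\qquad \hat X_t=g_t(H_{t+1}),
\]
where $I_t=(X_{0:t},U_{0:t-1},H_t)$ and the rules $f_t$, $g_t$ are Borel.

\begin{problem}\label{prob}
  Over all strategies $\bm f=(f_0,\dots,f_T)$ and $\bm g=(g_0,\dots,g_T)$,
  minimize
  \[
    J(\bm f,\bm g)=\EXP\Big[\sum_{t=0}^T
    \big(\lambda U_t+d(X_t,\hat X_t)\big)\Big].
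  \]
\end{problem}

Expected costs may be infinite, and $0\cdot\infty=0$. We never subtract
costs, so no moment assumption is needed, and Tonelli's theorem justifies
every exchange of integrals.

\section{Main results}

Theorems~\ref{thm:finite} and~\ref{thm:main} are the theorems of~\cite{CM17}
with the same numbers. Our target is Theorem~\ref{thm:main}. Its whole proof
is in Sections~\ref{sec:response} and~\ref{sec:main}, and it does not use
Theorem~\ref{thm:finite}. We include the latter because it follows quickly
from the same starting point.

\subsection{Structure of optimal communication strategies}

Fix any estimation strategy $\bm g$. Define the transmitter's costs-to-go
before and after the channel use by $R^1_{T+1}=0$ and, for $t=T,\dots,0$,
\begin{align}
  R^2_t(x,h')&=d(x,g_t(h'))+\big(PR^1_{t+1}(\cdot,h')\big)(x),
  \label{eq:R2}\\
  R^1_t(x,h)&=Q_{s0}R^2_t(x,h\BLANK_0)
    +\min\big\{Q_{s1}R^2_t(x,h\BLANK_1),\notag\\
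    &\hspace{8em}\lambda+Q_{s1}R^2_t(x,hx)\big\},
  \label{eq:R1}
\end{align}
where $h'\in\Y^{t+1}$, $h\in\Y^t$, and $s=s(h)$. These functions are jointly
Borel, by Tonelli's theorem. The first entry of the minimum belongs to
$U_t=0$ and the second to $U_t=1$.

\begin{lemma}\label{lem:response}
  For every $\bm f$, we have
  $J(\bm f,\bm g)\ge\EXP[R^1_0(X_0,\emptyset)]$. Equality holds if, almost
  surely for each $t$, the action $U_t$ attains the minimum
  in~\eqref{eq:R1} at $(X_t,H_t)$.
\end{lemma}

Now let $\X$ be finite. Let $\Pi^1_t$ and $\Pi^2_t$ be the laws of $X_t$
given $H_t$ and given $H_{t+1}$. Write
$\langle\pi,v\rangle=\sum_x\pi(x)v(x)$. For a channel state $s$, a law $\pi$,
and a map $\varphi\colon\X\to\{0,1\}$, define the probability $p_y$ of each
output $y$ and the posterior $\pi_y$ by
\[
  (p_y,\pi_y)=\begin{cases}
    (Q_{s0},\ \pi), & y=\BLANK_0,\\
    \big(Q_{s1}\pi(\varphi=0),\ \pi(\,\cdot\mid\varphi=0)\big),
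      & y=\BLANK_1,\\
    \big(Q_{s1}\pi(y)\varphi(y),\ \delta_y\big), & y\in\X.
  \end{cases}
\]
Conditioning on a null event may be defined arbitrarily.

\begin{theorem}\label{thm:finite}
  For finite $\X$, let $V^1_{T+1}=0$ and
  \begin{align}
    V^2_t(s,\pi)&=\min_{\hat x}\langle\pi,d(\cdot,\hat x)\rangle
      +V^1_{t+1}(s,\pi P),\label{eq:V2}\\
    V^1_t(s,\pi)&=\min_\varphi\Big\{\lambda\langle\pi,\varphi\rangle
      +\sum_{y}p_yV^2_t(s(y),\pi_y)\Big\}.\label{eq:V1}
  \end{align}
  Let $g^*_t(\pi)$ and $f^*_t(\cdot,s,\pi)$ attain the two minima. Then
  $U_t=f^*_t(X_t,S_{t-1},\Pi^1_t)$ and $\hat X_t=g^*_t(\Pi^2_t)$ are optimal
  for Problem~\ref{prob}.
\end{theorem}

Both statements are proved in Section~\ref{sec:structure}.

\subsection{Optimality of thresholds for an autoregressive source}

Let $\X=\reals$, $X_0=0$, and
\[
  X_{t+1}=aX_t+W_t,
\]
where $a\in\reals$ and the $W_t$ are independent copies of a variable $W$
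whose density $\mu$ is even and nonincreasing on $[0,\infty)$. Call a
function \emph{EI} if it is even and nondecreasing on $[0,\infty)$. The
distortion is $d(X_t-\hat X_t)$, where $d\colon\reals\to[0,\infty)$ is EI.

\begin{theorem}\label{thm:main}
  For this source there are thresholds $k_t\colon\{0,1\}\to[0,\infty]$ such
  that the following strategies are jointly optimal for Problem~\ref{prob}.
  \begin{enumerate}
    \item \emph{Estimation strategy $\bm g^*$:} with $\hat X_{-1}=0$,
      \begin{equation}\label{eq:gstar}
        \hat X_t=\begin{cases}
          Y_t, & \text{if } Y_t\in\reals,\\
          a\hat X_{t-1}, & \text{if } Y_t\in\{\BLANK_0,\BLANK_1\}.
        \end{cases}
      \end{equation}
    \item \emph{Transmission strategy $\bm f^*$:} $U_t=1$ if and only if
      \[
        |X_t-a\hat X_{t-1}|\ge k_t(S_{t-1}).
      \]
  \end{enumerate}
\end{theorem}

The idea is to compare the cost-to-go $R^1_t$ of an arbitrary $\bm g$ with
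that of $\bm g^*$. A pointwise comparison fails, because a biased estimator
does better when the source happens to be near its guess. We show that a bias
can move the favorable source values but cannot improve the best average over
a set of given length. That is enough, because after each reception the next
source value is a mixture of uniform variables on intervals.

\begin{remark}
  The thresholds in~\cite{CM17} are written as real numbers, but the value
  $\infty$ (never transmit) has to be admitted. For example, if $d\le1$,
  $T\ge1$, $\lambda>T+1$, and $W$ is Gaussian, then any finite thresholds do
  worse than permanent silence. The threshold $k_t(s)$ constructed below is
  finite whenever $d$ is unbounded and $Q_{s1}>0$.
\end{remark}

\section{Proof of the structural results}\label{sec:structure}

\subsection{Proof of Lemma~\ref{lem:response}}\label{sec:response}

Given $I_t$, the action $U_t$ is known, and $S_t$ and $X_{t+1}$ are
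independent with laws $Q_{S_{t-1},\cdot}$ and $P(X_t,\cdot)$. Averaging first
over $X_{t+1}$ and using~\eqref{eq:R2}, we get
\begin{multline*}
  \EXP\big[\lambda U_t+d(X_t,\hat X_t)+R^1_{t+1}(X_{t+1},H_{t+1})
    \bigm| I_t\big]\\
  =\lambda U_t+\EXP\big[R^2_t(X_t,H_{t+1})\bigm| I_t\big].
\end{multline*}
This is the right side of~\eqref{eq:R1} at $(X_t,H_t)$, with the minimum
replaced by the entry that $U_t$ selects. So it is at least $R^1_t(X_t,H_t)$,
with equality if $U_t$ attains the minimum. Take expectations and chain these
relations for $t=0,\dots,T$.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:finite}}

Fix $\bm g$ and average~\eqref{eq:R2} and~\eqref{eq:R1} against any
law~$\pi$. Choosing an action for each $x$ is the same as choosing $\varphi$,
so
\begin{align*}
  \langle\pi,R^2_t(\cdot,h')\rangle
  &=\langle\pi,d(\cdot,g_t(h'))\rangle
    +\langle\pi P,R^1_{t+1}(\cdot,h')\rangle,\\
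  \langle\pi,R^1_t(\cdot,h)\rangle
  &=\min_\varphi\Big\{\lambda\langle\pi,\varphi\rangle
    +\sum_yp_y\langle\pi_y,R^2_t(\cdot,hy)\rangle\Big\}.
\end{align*}
Comparing with~\eqref{eq:V2} and~\eqref{eq:V1}, backward induction gives
$\langle\pi,R^i_t(\cdot,h)\rangle\ge V^i_t(s(h),\pi)$ for $i=1,2$, all $\pi$,
and all histories. By Lemma~\ref{lem:response}, every pair of strategies
costs at least $V^1_0(S_{-1},\Pi^1_0)$.

For the pair in the theorem, $\varphi=f^*_t(\cdot,S_{t-1},\Pi^1_t)$ is a
function of $H_t$. Form $(p_y,\pi_y)$ from $(S_{t-1},\Pi^1_t,\varphi)$. Given
$H_t$, the output is $y$ with probability $p_y$, and then Bayes' rule gives
$\Pi^2_t=\pi_y$ and $\Pi^1_{t+1}=\pi_yP$. Hence $V^1_t(S_{t-1},\Pi^1_t)$
equals
\[
  \EXP\big[\lambda U_t+d(X_t,\hat X_t)+V^1_{t+1}(S_t,\Pi^1_{t+1})
    \bigm| H_t\big].
\]
Chaining these identities shows that the pair attains the lower
bound.\hfill\IEEEQED

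\section{Proof of optimality of thresholds for an autoregressive source}
\label{sec:main}

Throughout, $v$ and $\psi$ are Borel functions from $\reals$ to $[0,\infty]$,
and $|A|$ is the Lebesgue measure of a set $A$.

\subsection{Reduction to uniform noise}

For $\rho>0$, the set $\{\mu>\rho\}$ is, up to endpoints, a bounded interval
$[-r(\rho),r(\rho)]$. Since
$\mu(w)=\int_0^\infty\mathbf 1\{\mu(w)>\rho\}\,d\rho$ and
$(Pv)(x)=\EXP[v(ax+W)]$, we have
\begin{equation}\label{eq:layer}
  (Pv)(x)=\int_0^\infty(M_{r(\rho)}v)(ax)\,d\rho,
\end{equation}
where $(M_rv)(c)=\int_{c-r}^{c+r}v(z)\,dz$. The first consequence is
classical (compare~\cite{Wintner}).

\begin{property}\label{prop:EI}
  If $\psi$ is EI, then so is $P\psi$.
\end{property}
\begin{IEEEproof}
  By~\eqref{eq:layer} it suffices to treat $M_r\psi$, which is clearly even.
  Let $0\le c<c'$, $D=[c-r,c+r]$, and $D'=[c'-r,c'+r]$. The reflection
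  $z\mapsto c+c'-z$ maps $D\setminus D'$ onto $D'\setminus D$. Each
  $z\in D\setminus D'$ has $z\le(c+c')/2$, and so $|z|\le c+c'-z$. Hence
  $\int_D\psi\le\int_{D'}\psi$.
\end{IEEEproof}

\subsection{An order on cost functions and its properties}

For a bounded Borel set $A$, let $A^\sigma=[-|A|/2,|A|/2]$. Write
$v\succeq\psi$ if
\begin{equation}\label{eq:order}
  \int_Av\ \ge\ \int_{A^\sigma}\psi
  \quad\text{for every bounded Borel set }A.
\end{equation}
This relation is plainly preserved under sums and nonnegative multiples. The
next three properties cover the other operations in~\eqref{eq:R2}
and~\eqref{eq:R1}.

\begin{property}\label{prop:shift}
  For every $c\in\reals$, we have $d(\cdot-c)\succeq d$.
\end{property}
\begin{IEEEproof}
  Translating $A$ does not change $A^\sigma$, so take $c=0$. The sets
  $A\setminus A^\sigma$ and $A^\sigma\setminus A$ have equal measure, with
  $d\ge d(|A|/2)$ on the first and $d\le d(|A|/2)$ on the second.
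\end{IEEEproof}

\begin{property}\label{prop:min}
  If $v\succeq\psi$ and $\tilde v$ is a Borel function bounded below by a
  constant $K\in[0,\infty]$, then
  $\min\{v,\tilde v\}\succeq\min\{\psi,K\}$.
\end{property}
\begin{IEEEproof}
  Let $B=A\cap\{v<K\}$. Then $B^\sigma\subseteq A^\sigma$, and
  \begin{align*}
    \int_A\min\{v,\tilde v\}
    &\ge\int_Bv+K|A\setminus B|\\
    &\ge\int_{B^\sigma}\psi+K|A^\sigma\setminus B^\sigma|.
  \end{align*}
  The last sum is at least $\int_{A^\sigma}\min\{\psi,K\}$.
\end{IEEEproof}

\begin{property}\label{prop:P}
  If $v\succeq\psi$, then
  \begin{enumerate}
    \item[(a)] $(Pv)(x)\ge(P\psi)(0)$ for every $x\in\reals$;
    \item[(b)] $Pv\succeq P\psi$.
  \end{enumerate}
\end{property}
\begin{IEEEproof}
  Taking $A=[c-r,c+r]$ in~\eqref{eq:order} gives
  $(M_rv)(c)\ge(M_r\psi)(0)$. With~\eqref{eq:layer}, this proves~(a).

  If $a=0$, then $Pv$ and $P\psi$ are constant and (b) follows from~(a). If
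  $a\ne0$, the substitution $x\mapsto ax$ preserves $\succeq$, because
  $(aA)^\sigma=aA^\sigma$. By~\eqref{eq:layer}, it then suffices to show
  that $M_rv\succeq M_r\psi$ for $r>0$.

  Let $|A|=m>0$. Parametrize $A$ by length: for $0<\alpha<m$, let $q(\alpha)$
  be the least $x$ with $|A\cap(-\infty,x]|=\alpha$. Then $q(\alpha)\le x$
  exactly when $\alpha\le|A\cap(-\infty,x]|$. So $q$ carries Lebesgue measure
  on $(0,m)$ to that on $A$, and Lebesgue measure on $(\theta,m)$ to that on
  $A_\theta=A\cap(q(\theta),\infty)$. In particular,
  \[
    \int_AM_rv=\int_0^m\!\!\int_0^{2r}v(q(\alpha)+r-\beta)\,d\beta\,d\alpha.
  \]
  Cut this rectangle along the line $\alpha=\beta$. On each part, take the
  smaller coordinate $\theta$ as the outer variable; it runs from $0$ to
  $n=\min\{m,2r\}$. The two inner integrals add up to
  \[
    \int_\theta^{2r}v(q(\theta)+r-\beta)\,d\beta
    +\int_\theta^{m}v(q(\alpha)+r-\theta)\,d\alpha.
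  \]
  These are the integrals of $v$ over the two pieces of
  \[
    C_\theta(A)=[\,q(\theta)-r,\ q(\theta)+r-\theta\,]
      \ \cup\ (A_\theta+r-\theta).
  \]
  The second piece lies strictly to the right of the first. Therefore
  $|C_\theta(A)|=(2r-\theta)+(m-\theta)$ and
  \begin{equation}\label{eq:hook}
    \int_AM_rv=\int_0^n\Big(\int_{C_\theta(A)}v\Big)\,d\theta.
  \end{equation}
  For the set $A^\sigma$ we have $q(\theta)=\theta-m/2$, so
  \[
    C_\theta(A^\sigma)=\big[\theta-\tfrac m2-r,\ \tfrac m2+r-\theta\big]
    =C_\theta(A)^\sigma.
  \]
  Thus $v\succeq\psi$ gives
  $\int_{C_\theta(A)}v\ge\int_{C_\theta(A^\sigma)}\psi$. Integrate over
  $\theta$ and apply~\eqref{eq:hook} to $(A,v)$ and to $(A^\sigma,\psi)$. The
  result is $\int_AM_rv\ge\int_{A^\sigma}M_r\psi$.
\end{IEEEproof}

\subsection{Comparison of the value functions}

The scalar dynamic program of~\cite{CM17} can be written as $G^1_{T+1}=0$ and
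\begin{align}
  G^2_t(e,s)&=d(e)+\big(PG^1_{t+1}(\cdot,s)\big)(e),\label{eq:G2}\\
  G^1_t(e,s)&=Q_{s0}G^2_t(e,0)
    +\min\big\{Q_{s1}G^2_t(e,1),K_t(s)\big\},\label{eq:G1}
\end{align}
where $K_t(s)=\lambda+Q_{s1}G^2_t(0,1)$.

\begin{lemma}\label{lem:compare}
  The following hold for all $t\le T$, $h\in\Y^t$, $h'\in\Y^{t+1}$, and
  $x\in\reals$.
  \begin{enumerate}
    \item[(P1)] $G^1_t(\cdot,s)$ and $G^2_t(\cdot,s)$ are EI for $s=0,1$.
    \item[(P2)] For the estimator $\bm g^*$, with $g^*_{-1}=0$,
      \begin{align*}
        R^2_t(x,h')&=G^2_t\big(x-g^*_t(h'),s(h')\big),\\
        R^1_t(x,h)&=G^1_t\big(x-ag^*_{t-1}(h),s(h)\big).
      \end{align*}
    \item[(P3)] For every estimator $\bm g$,
      \begin{align}
        R^2_t(x,h')&\ge G^2_t(0,s(h')),\label{eq:floor}\\
        R^1_t(\cdot,h)&\succeq G^1_t(\cdot,s(h)).\label{eq:dom}
      \end{align}
  \end{enumerate}
\end{lemma}
\begin{IEEEproof}
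  The claims with superscript $1$ are trivial at time $T+1$. Assume them at
  time $t+1$.

  (P1) follows from Property~\ref{prop:EI}, since nonnegative combinations
  and minima of EI functions are EI.

  For (P2), put $z=g^*_t(h')$. By~\eqref{eq:R2} and the hypothesis,
  \[
    R^2_t(x,h')=d(x-z)+\EXP\big[G^1_{t+1}(a(x-z)+W,s(h'))\big],
  \]
  which is $G^2_t(x-z,s(h'))$. Let $e=x-ag^*_{t-1}(h)$. By~\eqref{eq:gstar},
  $x-z$ equals $e$ when $h'$ is $h\BLANK_0$ or $h\BLANK_1$, and equals $0$
  when $h'=hx$. So~\eqref{eq:R1} coincides with~\eqref{eq:G1}, entry by
  entry.

  For (P3), fix $h'$, so that $g_t(h')$ is a constant, and
  compare~\eqref{eq:R2} with~\eqref{eq:G2}. The bound $d\ge d(0)$ and
  Property~\ref{prop:P}(a) give~\eqref{eq:floor}.
  Properties~\ref{prop:shift} and~\ref{prop:P}(b) give
  \begin{equation}\label{eq:dom2}
    R^2_t(\cdot,h')\succeq G^2_t(\cdot,s(h')).
  \end{equation}
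  Since~\eqref{eq:floor} holds for every pair $(x,h')$, it holds for
  $h'=hx$. Thus the second entry of the minimum in~\eqref{eq:R1} is at least
  the constant $K_t(s(h))$. Now~\eqref{eq:dom} follows from~\eqref{eq:dom2}
  for $h'=h\BLANK_0$ and $h'=h\BLANK_1$, together with
  Property~\ref{prop:min}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take any $(\bm f,\bm g)$. Use Lemma~\ref{lem:response}, and then
apply~\eqref{eq:floor} to each of the three values of $R^2_0$
in~\eqref{eq:R1}. This gives
\[
  J(\bm f,\bm g)\ \ge\ R^1_0(0,\emptyset)\ \ge\ G^1_0(0,S_{-1}).
\]
By (P2) and Lemma~\ref{lem:response}, the pair $(\bm f^*,\bm g^*)$ attains
this bound provided that each $U_t$ almost surely attains the minimum
in~\eqref{eq:G1} at $(E_t,S_{t-1})$, where $E_t=X_t-a\hat X_{t-1}$. It
remains to choose thresholds for which this is so.

At $t=0$ we have $E_0=0$, and silence attains the minimum because
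$\lambda\ge0$. Take $k_0\equiv1$. For $t\ge1$, take
\[
  k_t(s)=\inf\{e\ge0: Q_{s1}G^2_t(e,1)\ge K_t(s)\},
\]
with $\inf\emptyset=\infty$. By (P1), silence attains the minimum when
$|e|<k_t(s)$, and transmission attains it when $|e|>k_t(s)$. The remaining
case has probability zero: in
\[
  E_t=a(X_{t-1}-\hat X_{t-1})+W_{t-1}
\]
the two terms are independent, so $E_t$ has a density. Hence
$(\bm f^*,\bm g^*)$ is optimal.

Finally, let $d$ be unbounded and $Q_{s1}>0$. The set defining $k_t(s)$
contains all large $e$ if $K_t(s)<\infty$, since $G^2_t(e,1)\ge d(e)$, and it
contains $0$ otherwise. So $k_t(s)$ is finite.\hfill\IEEEQED

\section{Conclusion}

Joint optimality of the threshold transmitter and the Kalman-like estimator
follows from one fact: the transmitter's Bellman recursion preserves the
order~\eqref{eq:order}, whatever the estimator. The receiver's beliefs never
have to be computed. The argument covers every $a\in\reals$, every channel
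matrix, every symmetric unimodal density, and every EI distortion, with no
continuity or moment conditions. It uses the ordering of the real line in
Property~\ref{prop:P}(b), and we have not treated vector sources or the power
control and infinite horizon models of~\cite{CM18}.

\end{document}
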